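# Tight Regret Bounds for Scientific Data Collection with Iterative Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A scientist can steer an AI system that collects data by marking the conditions that look interesting so far. Mandel et al. (2021) formalized this interaction, proved that their algorithm TESA is zero-regret, and left regret bounds open. We give matching upper and lower bounds. First, we find the exact rate and leading constant of TESA's regret. Next, we determine the minimax regret, up to constants, jointly in the horizon, the number of conditions, the number of interesting conditions, and the number of samples the human needs to judge a condition. When this last quantity is unknown, we show that a per-step regret rate is achievable if and only if it is not summable, and we find the exact price of each polynomial rate. Finally, we characterize the achievable rates for humans whom noisy data can mislead at any sample size.

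## Introduction

Scientists often learn which experimental conditions matter only after data starts to arrive. Suppose an ecologist measures coral growth at twenty temperatures and notices an odd dip at one of them. Further samples there will confirm the dip. However, a second anomaly may be hiding at a temperature where the data is still too sparse to show it. An AI system running the experiment must divide its samples between these two uses, without knowing how much data the ecologist needs to spot an anomaly.

Mandel et al. (2021) model this problem with $N$ conditions, of which $k$ are interesting "keypoints". The human judges a condition correctly once it has $n$ samples, where $n$ is unknown. Their main theorem says that the expected per-step regret of the Threshold Estimating Sampling Algorithm (TESA) tends to zero. It gives no rate, and it does not say what other algorithms can achieve.

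In this paper we answer both questions. We show that TESA with prior shape $a$ has cumulative regret of order exactly $T^{1/(a+k+1)}$, and we compute the constant (Theorem 1). Writing $\nu=N-k$, we show that the minimax regret has order

$$\min\left\{\frac{\nu T}{N},\frac{\nu n}{k}\right\}+\min\left\{\frac Tk,\Big(\frac{\nu T^2}{k^2}\Big)^{1/3},\nu n\right\}\tag{1}$$

(Theorem 2). We then give a finite-time bound for an algorithm that knows none of $n$, $k$ and $T$ (Theorem 3), and a lower bound with the same leading constant (Theorem 4). It follows, for example, that per-step regret $1/(t\ln t)$ is achievable while $1/(t\ln^2t)$ is not. It also follows that cumulative regret $O(n+T^\alpha)$ is achievable exactly when $\alpha\ge2/3$. Theorem 5 treats a weaker assumption on the human.

## Related Work

The closest work is Mandel et al. (2021), whose model and regret definition we keep. They also prove that a zero-regret algorithm must sample every keypoint without bound, and our Lemma 2 makes that argument quantitative. We know of no earlier regret rate or minimax lower bound for this problem.

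Our algorithm uses forced exploration, which goes back to Robbins (1952). It is a variant of the $g$-Forcing policy of Cowan and Katehakis (2015), who obtain arbitrarily slow almost-sure regret growth in stochastic bandits. We stagger the forced samples by a random offset, as in systematic sampling (Madow 1949). What is new here is the analysis under a non-additive score and adversarial early feedback, together with the matching lower bounds.

Regret trade-offs in bandits have been studied for favored arms (Lattimore 2015), an unknown reward range (Hadiji and Stoltz 2020), and an unknown number of best arms (Zhu and Nowak 2020). Arms that look alike until they are pulled many times appear in lower bounds for improving bandits (Blum and Ravichandran 2024). Searching random arms for one of many good ones is also a known idea (Katz-Samuels and Jamieson 2019). In those problems a single best arm suffices for low regret, whereas here every neglected keypoint is penalized.

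Theorem 5 parallels the results of Vakili, Liu, and Zhao (2013), Ashutosh et al. (2020), and Hadiji and Stoltz (2020) on slightly super-logarithmic regret. Its upper bound uses the forced-exploration argument of the first of these. The lower bounds in the other two come from unknown ranges or tails. Ours holds for Bernoulli data and comes from the human's unknown rule.

## Problem Setup

The x-values are $\mathcal X=\{1,\dots,N\}$, and $K\subseteq\mathcal X$ is the unknown set of keypoints. Let $k=|K|$ and $\nu=N-k$. We assume $k\ge1$, since regret is zero by convention otherwise.

At each step $t=0,1,\dots$, the algorithm sees the set $\hat K_t$ marked by the human, selects $j_t\in\mathcal X$, and observes a y-value in $[0,1]$. Let $S_t(i)$ be the number of samples of $i$ before step $t$.

**Assumption 1.** *There is an integer $n\ge1$, the threshold, such that whenever $S_t(i)\ge n$, we have $i\in\hat K_t$ if and only if $i\in K$.*

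This is the assumption of Mandel et al. with $n=\max_i n_i$. Below the threshold, the marks may depend arbitrarily on the past. If the human is consulted only every $\mathcal I$ steps, the marks in force satisfy Assumption 1 with threshold $n+\mathcal I$, so our upper bounds carry over. Our lower bounds hold even with feedback at every step.

Fix $\delta\in(0,1]$ and $\epsilon>0$, and let $L=\ln(2/\delta)$. The score of a count vector $S$ is

$$\zeta(S)=\frac{k}{\sum_{i\in K}C(S(i))}-\sum_{i\notin K}S(i),\qquad C(s)=\sqrt{\frac{L}{2s+\epsilon}}.$$

Let $i^*$ be a least-sampled keypoint at step $t$, and let $e_i$ denote a unit vector. The per-step regret (Equation (6) of Mandel et al.) and the cumulative regret are

$$r(t)=\zeta(S_t+e_{i^*})-\zeta(S_t+e_{j_t}),\qquad R_T=\sum_{t<T}r(t).$$

An algorithm is zero-regret if $E[r(t)]\to0$. We write $W_t=\sum_{i\notin K}S_t(i)$ for the number of non-keypoint samples.

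An *instance* consists of $K$, the environment and the human. Until Assumption 2 is introduced, all instances satisfy Assumption 1. For a possibly randomized algorithm $B$, let $\mathcal R_B(T,k,n)$ be the supremum of $E[R_T]$ over instances with $k$ keypoints and threshold $n$.

## Analyzing Regret

### Properties of the Score Function

Define

$$D(s)=C(s)-C(s+1),\qquad \psi(s)=\frac1{C(s+1)}-\frac1{C(s)}=\frac{2/\sqrt L}{\sqrt{2s+2+\epsilon}+\sqrt{2s+\epsilon}}.$$

The function $D$ is positive and strictly decreasing, with $D(s)\sim\sqrt L\,(2s)^{-3/2}$. The function $\psi$ is decreasing, and it is convex because its reciprocal is positive and concave. Moreover,

$$\psi(s)\sim\frac1{\sqrt{2Ls}},\qquad \psi(s)\le\sqrt{\frac{2}{L(s+1)}},\qquad \sum_{s=0}^{M-1}\psi(s)\le\sqrt{\frac{2M}L}.\tag{2}$$

At a given step, let $m=m_t=\min_{i\in K}S_t(i)$ and $d=\sum_{i\in K}C(S_t(i))$. Sampling a keypoint with count $s$ raises the score by $G(s)=k/(d-D(s))-k/d$. So $r(t)=1+G(m)$ if $j_t\notin K$. If $j_t\in K$ has count $s$, then

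$$r(t)=G(m)-G(s)=\frac{k\,(D(m)-D(s))}{(d-D(m))(d-D(s))}.\tag{3}$$

In particular, $r(t)\ge0$ and $R_T\ge W_T$.

**Lemma 1.** *There are constants $c_0\in(0,1]$ and $c_1$, depending only on $\delta$ and $\epsilon$, such that:*

*(a) $G(m)\le k\psi(m)$. Hence $r(t)\le\bar r:=1+N\psi(0)$.*

*(b) If at least half of the keypoints have at most $m+1$ samples, then $G(m)\le c_1/(k\sqrt{m+1})$.*

*(c) If $j_t\notin K$ or $S_t(j_t)>2m$, then $r(t)\ge c_0/(k\sqrt{m+1})$.*

*Proof.* We have $G(m)=kD(m)/(d(d-D(m)))$. Part (a) follows from $d\ge C(m)$.

In (b), both $d$ and $d-D(m)$ are at least $kC(m+1)/2$. So $G(m)\le4D(m)/(kC(m+1)^2)$, and the sequence $\sqrt{m+1}\,D(m)/C(m+1)^2$ is bounded.

In (c), a non-keypoint costs at least 1. For a keypoint, (3) and $d\le kC(m)$ give $r(t)\ge(D(m)-D(2m+1))/(kC(m)^2)$. The sequence $\sqrt{m+1}\,(D(m)-D(2m+1))/C(m)^2$ is positive and has a positive limit, so its infimum is positive. □

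**Lemma 2.** *Let $\ell\ge1$ be an integer. If some keypoint $i$ has $S_T(i)<\ell$, then $R_T\ge c_0(T-2k\ell)/(k\sqrt\ell)$.*

*Proof.* We have $m_t+1\le\ell$ for all $t<T$. At most $2k\ell$ steps select a keypoint with count below $2\ell$. Lemma 1(c) applies to every other step. □

### Instances with a Hidden Keypoint

Several lower bounds use the following instances, in which all y-values are 0. Let $2\le k\le N$ and $K_0=\{1,\dots,k-1\}$.

- In $P_0$, the keypoint set is $K_0$ and the human always marks $K_0$. The threshold is 1, and there are $\nu+1$ non-keypoints.
- In $P_{i,\ell}$, for $i\notin K_0$, the keypoint set is $K_0\cup\{i\}$. The human marks $K_0$, and also marks $i$ once it has $\ell$ samples. The threshold is $\ell$.

We run an algorithm on these instances with the same random seed. It then makes the same choice on $P_0$ and $P_{i,\ell}$ at every step at which $S_t(i)<\ell$ on $P_0$.

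## The Exact Regret of TESA

TESA has parameters $a,b_0>0$ and $\epsilon_p$. We take $\epsilon_p\in(0,1)$, since with $\epsilon_p=0$ it never explores while anything is marked. Whenever $i$ becomes marked, TESA records a number $b_i$ that is at most the current count of $i$. Let $x_t=\max(b_0,\max_{i\in\hat K_t}b_i)$ and $u_t=\min_iS_t(i)$.

Integrating out its Pareto draw, TESA *explores* at step $t$ with conditional probability

$$\pi_t=\epsilon_p\min\{1,(x_t/u_t)^{a+|\hat K_t|}\},$$

or $\pi_t=1$ if $\hat K_t=\emptyset$. When it explores, it selects a least-sampled x-value. Otherwise it selects a least-sampled marked x-value.

**Theorem 1.** *Let $1\le k<N$ and $p=a+k$. Almost surely, $x_t$ is eventually equal to some $x_*\in[b_0,\max(b_0,n)]$. With $\kappa=\big((p+1)\epsilon_p(\nu x_*)^p\big)^{1/(p+1)}$, TESA satisfies*

$$R_T\sim\kappa\,T^{1/(p+1)}\ \text{ almost surely},\qquad E[r(T)]\sim\frac{E[\kappa]}{p+1}\,T^{-p/(p+1)}.$$

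*Moreover, $\mathcal R_{\rm TESA}(T,k,n)=\Theta(T^{1/(p+1)})$ when the other parameters are fixed.*

*Proof.* For any integer $y\ge b_0$, we have $\pi_t\ge\epsilon_p(b_0/y)^{a+N}$ while $u_t<y$, and $Ny$ explorations guarantee $u_t\ge y$. So $u_t\to\infty$ almost surely. Also, the first time $\tau$ at which $u_t\ge n_1:=\lceil\max(b_0,n)\rceil$ has an exponential tail.

From $\tau$ on, $\hat K_t=K$, so $x_t$ is a constant $x_*$. A keypoint can become newly marked only when its count is at most $n$, which gives $x_*\le\max(b_0,n)$. Thus for $t\ge\tau$ we have $\pi_t=\epsilon_p(x_*/u_t)^p$, only explorations select non-keypoints, and every step that selects a keypoint has zero regret.

Let $Z_t$ count the explorations before step $t$, and let $A_t=\sum_{s<t}\pi_s$. Lévy's extension of the Borel–Cantelli lemma (Williams 1991, Theorem 12.15) states that, almost surely, $Z_t$ is bounded if $A_t$ is bounded, and $Z_t\sim A_t$ otherwise. Since $\nu\ge1$ and $u_t\to\infty$, we have $Z_t\to\infty$. Since $\pi_t\to0$, it follows that $Z_t\sim A_t=o(t)$.

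Now $m_t\ge\lfloor(t-\tau-Z_t)/k\rfloor$, while $u_t\le\tau+Z_t$. So eventually $m_t>u_t$, and from then on every exploration selects a non-keypoint. By Lemma 1(a), its regret is $1+o(1)$. After $\tau$, each non-keypoint count lies between $u_t$ and $\max(\tau,u_t+1)$. Therefore

$$R_t\sim W_t\sim\nu u_t\sim Z_t\sim A_t.$$

Consequently,

$$A_{t+1}^{p+1}-A_t^{p+1}\sim(p+1)A_t^p\pi_t\longrightarrow(p+1)\epsilon_p(\nu x_*)^p=\kappa^{p+1}.$$

Summing gives $A_t\sim\kappa t^{1/(p+1)}$, which proves the almost-sure claim. If $\mathcal F_t$ is the history up to and including $\hat K_t$, we also get, almost surely,

$$t^{p/(p+1)}E[r(t)\mid\mathcal F_t]\sim t^{p/(p+1)}\pi_t\longrightarrow\frac{\kappa}{p+1}.\tag{4}$$

To take expectations, let $y=\lceil ct^{1/(p+1)}\rceil$. After $\tau$, and until the minimum count reaches $y$, each step explores with probability at least $q=\epsilon_p(b_0/y)^p$. For large $t$, this gives

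$$P(u_t<y)\le P(\tau>t/2)+P\big(\mathrm{Bin}(\lfloor t/2\rfloor,q)<Ny\big).$$

If $c>0$ is small enough, the binomial mean is at least $2Ny$ for large $t$. The Chernoff bound then gives $P(u_t<y)=o(1/t)$. Since $r(t)\le\bar r$, this event contributes negligibly to $E[r(t)]$.

On the event $u_t\ge y$, for large $t$, the left side of (4) is at most $\bar r(n_1/c)^p$. Bounded convergence proves the claim about $E[r(T)]$. These two estimates depend on the instance only through $k$ and $n$, so summing over $t$ gives the claim about $\mathcal R_{\rm TESA}$. □

## Minimax Regret with a Known Threshold

We next ask what is possible when the algorithm is told $T$, $k$ and $n$. The first term of (1) is the cost of finding one keypoint. The second is the cost of either finding or neglecting the rest.

**Theorem 2.** *For all $1\le k<N$ and $n,T\ge1$, the minimax regret $\inf_B\mathcal R_B(T,k,n)$ lies between two positive multiples of (1). The multiples depend only on $\delta$ and $\epsilon$.*

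*Proof.* Let $x=T/k$. Write (1) as $V_1+V_2$, where $V_1=\min\{\nu T/N,\nu n/k\}$ and $V_2=\min\{x,(\nu x^2)^{1/3},\nu n\}$.

*Upper bound.* The first strategy performs $n$ rounds of round robin in a uniformly random order, and then always selects a least-sampled marked x-value. Only non-keypoint samples during the round robin incur regret, and each costs at most $1+c_1$ by Lemma 1(b). Its expected regret is thus at most $(1+c_1)\min\{\nu T/N,\nu n\}$. This suffices if $V_1=\nu T/N$ or $V_2=\nu n$.

Otherwise, $V_1=\nu n/k$ and $V_2=\min\{x,(\nu x^2)^{1/3}\}<\nu n$. Let $\ell=\lfloor(x/\nu)^{2/3}\rfloor$. Checking the cases $x<\nu$ and $x\ge\nu$ gives $\nu\ell\le V_2$ and $x/\sqrt{\ell+1}\le V_2$. In particular, $\ell<n$.

The second strategy performs $\ell$ rounds of round robin. It then visits the x-values in uniformly random order, raising each to $n$ samples, until one is marked upon reaching $n$. It samples that keypoint forever.

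The search visits $\nu/(k+1)$ non-keypoints in expectation. After the round robin, all keypoints but at most one have exactly $\ell$ samples. So Lemma 1(b) applies with $m\ge\ell$ (when $k=1$ its hypothesis always holds). Hence

$$E[R_T]\le(1+c_1)\nu\ell+\frac{\nu n}{k+1}+\frac{c_1x}{\sqrt{\ell+1}}=O(V_1+V_2).$$

*Lower bound by $V_1$.* Draw $K$ uniformly among sets of size $k$. Let all y-values be 0, and let the human mark exactly the keypoints with at least $n$ samples. Fix the algorithm's seed, and consider its run when nothing is ever marked.

Let $z=\max\{1,\lfloor N/(2k)\rfloor\}$, so that $z\ge N/(4k)$. At a step $t<zn$ of that run, at most $z-1$ x-values have reached $n$ samples. If these x-values and the current choice all lie outside $K$, the actual run selects a non-keypoint at step $t$. This has probability $\nu/N$ if $z=1$, and at least $1-zk/N\ge1/2$ otherwise. Thus

$$E[R_T]\ge\frac{\nu}{2N}\min\{T,zn\}\ge V_1/8.$$

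For $k=1$ we have $V_2\le2V_1$, so assume $k\ge2$ from now on.

*Lower bound by $V_2$ when $x<125$.* Keep the same random instance, and let $T'=\min(T,k)$. At each step $t<T'$ we have $m_t=0$. So repeating an x-value costs at least $c_0/k$ by Lemma 1(c).

Given the seed and the true status of the sampled x-values, the remaining keypoints are uniformly distributed among the unsampled ones. If $W_t=0$, a new x-value is therefore a non-keypoint with probability at least $\nu/N\ge1/(2k)$. Hence $E[r(t)]\ge P(W_t=0)\,c_0/(2k)$.

If $P(W_{T'}\ge1)\ge1/2$, then $E[R_T]\ge1/2$. Otherwise $E[R_T]\ge c_0T'/(4k)$. In both cases, $E[R_T]\ge c_0\min(x,1)/4\ge c_0V_2/500$.

*Lower bound by $V_2$ when $x\ge125$.* Let $\ell=\min\{n,\lceil(x/\nu)^{2/3}\rceil\}$, so that $\ell\le x^{2/3}+1\le x/4$. Run the algorithm on $P_0$ for $T$ steps. Order the $\nu+1$ x-values outside $K_0$ by when they reach $\ell$ samples, placing those that do not at the end.

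An independent uniform $i\notin K_0$ has at least $\nu/2$ predecessors with probability at least $1/2$. On that event, consider the run on $P_{i,\ell}$. If $i$ reaches $\ell$ samples by time $T$, then at least $\nu\ell/2$ non-keypoint samples were taken first. If it does not, Lemma 2 gives $R_T\ge c_0x/(2\sqrt\ell)$. Since $\nu\ell\ge V_2$ and $x/\sqrt\ell\ge V_2/\sqrt2$, we get $E[R_T]=\Omega(V_2)$. □

## An Optimal Algorithm for Unknown Thresholds

When $n$ is unknown, exploration can never stop, and the question is how to pace it. A *schedule* is a function $g$ with $g(0)=0$ and $0\le g(t+1)-g(t)\le1/N$. Algorithm 1 keeps every count at roughly $g(t)$ or above, and otherwise follows the human.

> **Algorithm 1** Staggered Quota Sampling (SQS)
>
> **Input:** a schedule $g$.
>
> Draw $U$ uniformly from $[0,1)$. Let $o_i$ be the fractional part of $U+i/N$, and define the quotas $q_t(i)=\lfloor g(t)+o_i\rfloor$.
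>
> At each step $t$:
> 1. If $S_t(i)<q_{t+1}(i)$ for some $i$, select it (a *forced* step).
> 2. Otherwise, if $\hat K_t\neq\emptyset$, select a least-sampled element of $\hat K_t$.
> 3. Otherwise, select a least-sampled element of $\mathcal X$.

**Lemma 3.** *For any human, SQS maintains $S_t(i)\ge q_t(i)\ge\lfloor g(t)\rfloor$, and every forced step selects a least-sampled x-value. The probability that $i$ is forced at step $t$ is at most $g(t+1)-g(t)$.*

*Proof.* The offsets are spaced $1/N$ apart modulo 1. So at most one quota rises per step, and it rises by one. The first claim follows by induction.

If $j$ is forced, then $S_t(j)=q_{t+1}(j)-1\le q_{t+1}(i)\le S_t(i)$ for all $i\ne j$.

Finally, $i$ is forced only when its quota rises. Since $o_i$ is uniform, $E[q_t(i)]=g(t)$, so this has probability $g(t+1)-g(t)$. □

We measure the cost of a keypoint that is still hidden by

$$H_g(T,n)=\sum_{t<T:\ g(t)<n}\psi(\lfloor g(t)\rfloor).$$

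If $g$ is unbounded, this sum is bounded in $T$.

**Theorem 3.** *Let $M=\max\{n,\lceil g(T)\rceil\}$. On every run, SQS satisfies*

$$R_T\le\nu\Big(M+k\sqrt{2M/L}\Big)+kH_g(T,n).$$

*At every step with $g(t)\ge n$, it also satisfies*

$$E[r(t)]\le\nu\,\big(g(t+1)-g(t)\big)\big(1+k\psi(\lfloor g(t)\rfloor)\big).$$

*Proof.* Consider a non-keypoint selected at a step $t<T$. Under rule 1, its count is below $\lceil g(T)\rceil$. Under rule 2, it is wrongly marked, so its count is below $n$. Under rule 3, its count is at most that of an unmarked keypoint, which is below $n$. Hence $W_T\le\nu M$.

It remains to bound $R_T-W_T$. By Lemmas 1(a) and 3, the steps with $g(t)<n$ contribute at most $kH_g(T,n)$.

If $g(t)\ge n$, then $\hat K_t=K$, so $r(t)=0$ unless a non-keypoint is forced. In that case $\lfloor g(t)\rfloor\le S_t(j_t)\le m_t$, and so $r(t)\le1+k\psi(S_t(j_t))$. With Lemma 3, this proves the second claim. By (2), the terms $k\psi(S_t(j_t))$ sum to at most $k\sqrt{2M/L}$ for each non-keypoint, which proves the first. □

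**Corollary 1.** *Let $N\ge2$, and allow the constants in $O(\cdot)$ to depend on the instance.*

*(a) For a positive sequence $\rho$, some algorithm has $E[r(t)]=O(\rho(t))$ on every instance if and only if $\sum_t\rho(t)=\infty$.*

*(b) For a positive nondecreasing $f$, some algorithm has $E[R_T]=O(f(T))$ on every instance if and only if $f$ is unbounded.*

*Proof.* For sufficiency, apply Theorem 3. In (a), take $g(t)=\sum_{s<t}\min\{\rho(s),1/N\}$. In (b), take $g(t+1)=\min\{f(t+1),g(t)+1/N\}$. This is a schedule, and unrolling the recursion gives

$$\min\{f(\lceil t/2\rceil),\,t/(2N)\}\le g(t)\le f(t).\tag{5}$$

For necessity, if either condition fails, the guarantee makes $E[R_T]$ bounded on every instance. On $P_0$ with $k=2$, x-value 2 is then sampled finitely often, almost surely. So for some $\ell$, with positive probability it never reaches $\ell$ samples. By Lemma 2, the expected regret on $P_{2,\ell}$ grows linearly, a contradiction. □

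### The Price of Exploring Slowly

By Corollary 1, SQS can beat every polynomial rate of cumulative regret, including TESA's. However, a slower schedule makes $H_g$ larger. We now show that no algorithm with the same exploration budget can improve the term $kH_g$ by a constant factor, on average over thresholds. The additive error is $O(n)$. By Theorem 2, regret of that order is unavoidable anyway when $N>k$ is fixed and $T\ge n$.

**Theorem 4.** *Let $2\le k\le N$, and let $g\ge0$ be nondecreasing and unbounded. Suppose that on $P_0$, an algorithm $B$ satisfies $E[W_t]\le(\nu+1)g(t)$ for all $t$, and $E[R_t]=O(g(t))$. Then for every $\eta\in(0,1)$ there is a constant $c$ such that, for all $T,n\ge1$,*

$$\frac1n\sum_{\ell=1}^{n+1}\mathcal R_B(T,k,\ell)\ \ge\ \frac{1-\eta}{n}\sum_{\ell=1}^{n}kH_g(T,\ell)-cn.$$

SQS with an unbounded schedule $g$ meets the hypotheses. Indeed, on $P_0$ each non-keypoint count equals its quota, and Theorem 3 bounds the regret.

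*Proof.* Implied constants below do not depend on $T$, $n$ or $\ell$. Steps with $g(t)\ge n$ add nothing to the right side, and the left side is nonnegative and nondecreasing in $T$. So we may assume $g(T-1)<n$. Writing $r^0$ and $R^0$ for regret on $P_0$, we then have $E[R^0_T]\le E[R^0_{T-1}]+\bar r=O(n)$.

The quantities $C(s)$ and $D(s)$ have orders $(s+1)^{-1/2}$ and $(s+1)^{-3/2}$. So there is an integer $A\ge1$ such that $Y\ge A(X+1)$ implies

$$D(Y)\le\tfrac\eta3D(X),\qquad kC(Y)\le\tfrac\eta3C(X+1).$$

Run $B$ on $P_0$. Fix $i\notin K_0$ and $\ell$, and put $X_t=S_t(i)$ and $Y_t=\min_{j\in K_0}S_t(j)$. At a step with $X_t<\ell$, the algorithm makes the same choice on $P_{i,\ell}$, where we denote its regret by $r^{i,\ell}(t)$. We bound $k\psi(X_t)$ at such steps in four cases.

1. Suppose $j_t\notin K_0$. Then $r^0(t)\ge1$, so $k\psi(X_t)=O(r^0(t))$.

2. Suppose $j_t\in K_0$ and $Y_t\ge A(X_t+1)$. Then $i$ is the least-sampled keypoint of $P_{i,\ell}$. Put $w=\sum_{j\in K_0}C(S_t(j))\le kC(Y_t)$. By (3),
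$$r^{i,\ell}(t)\ge\frac{k\,(D(X_t)-D(Y_t))}{(C(X_t+1)+w)(C(X_t)+w)}\ge\frac{1-\eta/3}{(1+\eta/3)^2}\,k\psi(X_t)\ge(1-\eta)k\psi(X_t).$$

3. Suppose $j_t\in K_0$, $Y_t<A(X_t+1)$ and $S_t(j_t)>2Y_t$. By (2), $k\psi(X_t)=O((Y_t+1)^{-1/2})$. By Lemma 1(c) applied to $P_0$, this is $O(r^0(t))$.

4. Suppose $j_t\in K_0$, $Y_t<A(X_t+1)$ and $s:=S_t(j_t)\le2Y_t$. Then $s<2A\ell$ and $k\psi(X_t)=O((s+1)^{-1/2})$. Each pair $(j_t,s)$ occurs at most once, so these steps contribute $O(\sqrt\ell)$ in total.

Summing over steps, we obtain on every run

$$(1-\eta)k\sum_{t<T}\psi(X_t)\mathbf 1\{X_t<\ell\}\le R_T^{i,\ell}+O\big(R^0_T+\sqrt\ell\big).$$

Now choose $i\notin K_0$ uniformly and independently of the run. Taking expectations and summing over $\ell=1,\dots,n+1$ gives

$$(1-\eta)k\sum_{t<T}E[\varphi(X_t)]\le\sum_{\ell=1}^{n+1}\mathcal R_B(T,k,\ell)+O(n^2),$$

where $\varphi(x)=\psi(x)(n+1-x)_+$.

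The function $\varphi$ is a product of nonnegative, nonincreasing convex functions, so it is nonincreasing and convex. Since $E[X_t]\le g(t)$, Jensen's inequality yields

$$E[\varphi(X_t)]\ge\varphi(g(t))\ge\psi(g(t))\,(n-\lfloor g(t)\rfloor)_+=\psi(g(t))\sum_{\ell=1}^n\mathbf 1\{g(t)<\ell\}.$$

Finally, $\psi(g(t))\ge(1-\eta)\psi(\lfloor g(t)\rfloor)$ for all but finitely many $t$, and the exceptional steps change the total by $O(n)$. Divide by $n$, and run the argument with $\eta/2$ in place of $\eta$. □

For polynomial rates, this determines the trade-off exactly.

**Corollary 2.** *Fix $N\ge3$, $\alpha\in(0,2/3)$ and $\lambda,\gamma>0$, and let $\beta=1/\alpha-1/2$. There is a single algorithm $B$ such that, for all $1\le k<N$,*

$$\mathcal R_B(T,k,n)\le(N-k)\lambda T^\alpha+k\gamma n^\beta+o(T^\alpha+n^\beta)\quad\text{as }T+n\to\infty\tag{6}$$

*if and only if*

$$\gamma\ \ge\ \gamma^*(\lambda):=\frac{\lambda^{-1/\alpha}}{(1-\alpha/2)\sqrt{2L}}.$$

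*Proof.* Note that $\beta>1$. For any nonnegative, nondecreasing $g$ with $g(t)\sim\lambda t^\alpha$, (2) gives

$$H_g(\infty,n)\sim\int_0^{(n/\lambda)^{1/\alpha}}\frac{dt}{\sqrt{2L\lambda t^\alpha}}=\gamma^*(\lambda)\,n^\beta.$$

Sufficiency follows from Theorem 3 with the schedule $g(t)=\min\{t/N,\lambda t^\alpha\}$.

For necessity, fix $\lambda'>\lambda$. By (6) with one keypoint and threshold 1, the hypotheses of Theorem 4 hold for $k=2$ and $g(t)=\lambda't^\alpha+b$, where $b$ is a large enough constant.

Take $T=\lceil(n/\lambda')^{1/\alpha}\rceil$. Then $T^\alpha=O(n)$, and $H_g(T,\ell)=H_g(\infty,\ell)$ for all $\ell\le n$. As $n\to\infty$, Theorem 4 and (6) give

$$\frac{2\gamma+o(1)}{\beta+1}\,n^\beta\ \ge\ \frac{2(1-\eta)\gamma^*(\lambda')+o(1)}{\beta+1}\,n^\beta-O(n).$$

So $\gamma\ge(1-\eta)\gamma^*(\lambda')$. Let $\eta\to0$ and $\lambda'\to\lambda$. □

In particular, a uniform bound $O(n+T^\alpha)$ is impossible for $\alpha<2/3$, because it would give (6) for some $\lambda$ and every $\gamma>0$. The bound $O(n+T^{2/3})$ is attained by SQS with $g(t)=\min\{t/N,t^{2/3}\}$, for which $H_g(T,n)=O(T^{2/3})$.

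## Humans Who React to Noisy Data

The simulated users of Mandel et al. apply fixed rules to the sample means. Such users need not satisfy Assumption 1 for any fixed $n$, since a sample mean can be misleading at every sample size. We therefore weaken the assumption. In this section the y-values are independent, and those at $i$ are identically distributed with mean $\mu_i$.

**Assumption 2.** *There are an unknown integer $n\ge1$ and an unknown $\Delta>0$ such that $\hat K_t=K$ whenever every x-value $i$ has at least $n$ samples and a sample mean within $\Delta$ of $\mu_i$.*

This covers rules that compare means to thresholds or to neighboring means, provided the true means are not on a decision boundary.

**Theorem 5.** *Let $N\ge2$, and let $f$ be positive and nondecreasing. Some algorithm has $E[R_T]=O(f(T))$ on every instance satisfying Assumption 2 if and only if $f(T)/\ln T\to\infty$. In that case SQS is such an algorithm.*

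*Proof.* We may draw the sequence of y-values at each x-value in advance.

For sufficiency, use the schedule in (5), which satisfies $g(t)/\ln t\to\infty$. Once $g(t)\ge n$, Lemma 3 and Hoeffding's inequality give

$$P(\hat K_t\ne K)\le2N\sum_{s\ge\lfloor g(t)\rfloor}e^{-2\Delta^2s}=O\big(e^{-2\Delta^2g(t)}\big).$$

This is summable in $t$. When $\hat K_t=K$, only a forced non-keypoint sample incurs regret. Hence $E[R_T]\le\bar r\,\nu g(T)+O(1)$.

For necessity, we use a change of measure in the style of Lai and Robbins (1985). In the instance $Q(\mu,\theta)$, x-value 1 always returns 1, x-value 2 returns Bernoulli($\mu$) values, and all others return 0. The human marks the sampled x-values whose sample mean is at least $\theta\in(0,1)$, and $K=\{i:\mu_i\ge\theta\}$. Assumption 2 holds if $\mu\ne\theta$.

Suppose that $B$ attains $O(f(T))$ on every instance, and that $f(T)=O(\ln T)$ along an infinite set of horizons. We restrict $T$ to this set. On $Q(1/2,3/4)$ we then have $E[S_T(2)]\le A\ln T$ for some $A>0$. Let

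$$\xi=\min\{1/8,\,1/(128A)\},\qquad s=\lceil2A\xi^{-1}\ln T\rceil.$$

Let $F$ be the event that the first $s$ running means at x-value 2 are all below $1/2+\xi$, and that $S_T(2)\le s$ when $B$ faces $\theta=3/4$. This event is determined by the seed and the first $s$ values at x-value 2.

Running means form a nonnegative reverse martingale. By Doob's maximal inequality, the first condition fails with probability at most $1/(1+2\xi)\le1-\xi$. By Markov's inequality, the second fails with probability at most $\xi/2$. Thus $P(F)\ge\xi/2$.

On $F$, the humans with $\theta=3/4$ and $\theta=1/2+\xi$ give the same marks up to time $T$. Let $P'$ denote probability under $Q(1/2+2\xi,\,1/2+\xi)$. Restricted to the seed and the first $s$ values, the likelihood ratio $dP/dP'$ has second moment $(1-16\xi^2)^{-s}$ under $P'$. The Cauchy–Schwarz inequality gives

$$P'(F)\ge P(F)^2(1-16\xi^2)^s\ge\tfrac14\xi^2e^{-32\xi^2s}=\Omega(T^{-1/2}).$$

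In this instance x-value 2 is a keypoint, and on $F$ it has at most $s$ samples. Lemma 2 with $\ell=s+1$ shows that the expected regret is $\Omega(\sqrt{T/\ln T})$. The instance does not depend on $T$, so this contradicts the bound $O(\ln T)$. □

## Discussion and Conclusion

We have replaced the zero-regret guarantee for TESA by its exact rate, found the minimax regret, and identified which rates any algorithm can achieve. Knowing the human's threshold allows bounded regret. Without that knowledge, any unbounded rate is achievable, at the price given by Theorems 3 and 4. If noise can mislead the human at every sample size, exactly the super-logarithmic rates remain.

These results have limits. A slow schedule eventually beats TESA on each fixed instance with $k<N$, but it can be worse at short horizons, and we have not run experiments. The constants in Theorem 2 are not sharp. Theorem 4 is an average over thresholds, so an algorithm tuned to one particular threshold can do better there. Finally, the second strategy in Theorem 2 stops searching after it finds one keypoint. Its optimality in some regimes suggests that scientists who care about every discovery may want a score that penalizes missed keypoints more heavily.
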